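# An elementary proof of the limit theorem for the central path in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a primal–dual pair of strictly feasible semidefinite programs with linearly independent constraint matrices. Halická, de Klerk and Roos showed that the central path converges to the analytic center of a certain subset of the optimal set, and that this subset is the whole optimal set under strict complementarity. Their proof obtains the necessary limits from real algebraic geometry. In this paper we give a short proof of the full theorem, including the existence of all limits, by linear algebra and calculus. If a coordinate of the path oscillated, a square system of quadratic equations would have infinitely many nonsingular solutions, and a dimension count excludes this. The limit point is then identified by one trace identity and the arithmetic–geometric mean inequality.

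**Key words:** Semidefinite optimization, central path, analytic center, strict complementarity.

**AMS subject classification:** 90C51, 90C22

## 1 Introduction

We begin with the problem, the assumptions and the two standard facts that the proof takes as given.

Let $S^n$ be the space of real symmetric matrices of order $n$. For square matrices, symmetric or not, we write $M\bullet K=\operatorname{trace}(MK)$. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order on $S^n$. Given $A^1,\dots,A^m,C\in S^n$ and $b\in\mathbb R^m$, the primal and dual problems of semidefinite optimization (SDO) are

$$(P):\qquad \min_{X\in S^n}\{C\bullet X\ :\ A^i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$(D):\qquad \max_{y\in\mathbb R^m,\,Z\in S^n}\Big\{b^Ty\ :\ \sum_{i=1}^m y_iA^i+Z=C,\ Z\succeq0\Big\}.$$

Their optimal sets are $\mathcal P^*$ and $\mathcal D^*$. All our statements about these problems are made under the following assumptions.

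**Assumption 1.1** *The matrices $A^1,\dots,A^m$ are linearly independent.*

**Assumption 1.2** *There are feasible solutions $X^0$ and $(y^0,Z^0)$ with $X^0\succ0$ and $Z^0\succ0$.*

The two standard facts are these (see [10, Chapters 2 and 3]). First, $\mathcal P^*$ and $\mathcal D^*$ are nonempty, and feasible solutions $X$ and $(y,Z)$ are both optimal if and only if $XZ=0$. Second, for every $\mu>0$ the system

$$A^i\bullet X=b_i\ (i=1,\dots,m),\qquad \sum_{i=1}^m y_iA^i+Z=C,\qquad XZ=\mu I,\qquad X,Z\succ0 \tag{1}$$

has exactly one solution $(X(\mu),y(\mu),Z(\mu))$. These solutions form the *central path*. An optimal solution is *maximally complementary* if it maximizes $\operatorname{rank}X+\operatorname{rank}Z$, and *strictly complementary* if this sum is $n$.

In linear optimization (LO) the central path tends to the analytic center of the optimal set as $\mu\downarrow0$ [15]. In SDO its limit points are maximally complementary [6, 11], and the LO result persists under strict complementarity [12], but it fails in general [8]. Halická, de Klerk and Roos [9, Theorem 4.1] proved that the limit is always the analytic center of a subset of the optimal set, defined by the limits of two auxiliary matrices. Sporre and Forsgren [16] gave a related description by a convex problem. (We know that report only from its abstract.)

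The proof in [9] has two parts. The first shows that the path and two of its rescaled blocks converge. It follows [8], which uses the curve selection lemma. The other general convergence proofs known to us rely on the theory of semialgebraic functions [3, 13] or of o-minimal structures [7]. Such proofs can be brief, but the work is done by the theory they quote. The second part identifies the limit. It uses spectral decompositions along subsequences, a family of auxiliary analytic center problems, and their optimality conditions.

In this paper we replace both parts. Section 3 proves convergence directly, and the strongest tool it needs is the analytic implicit function theorem. Section 4 derives the theorem of [9], together with its characterization of strict complementarity, from a single identity. No earlier result about the limiting behavior of the path is used.

## 2 Preliminaries

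Choose $\bar X\in\mathcal P^*$ and $(\bar y,\bar Z)\in\mathcal D^*$ with $\bar X$ and $\bar Z$ of maximal rank. For any $\hat X\in\mathcal P^*$, the optimal solution $(\bar X+\hat X)/2$ has kernel $\ker\bar X\cap\ker\hat X$. Maximality therefore gives $\ker\bar X\subseteq\ker\hat X$, and the same holds in the dual. Since $\bar X\bar Z=0$, an orthogonal change of basis brings the two matrices to the form

$$\bar X=\begin{bmatrix}\bar X_B&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad \bar Z=\begin{bmatrix}0&0&0\\0&\bar Z_N&0\\0&0&0\end{bmatrix},\qquad \bar X_B\succ0,\quad \bar Z_N\succ0 .$$

We fix any such basis, call the three index sets $B$, $N$, $T$, and write $M_B$, $M_N$ for the corresponding diagonal blocks of a matrix $M$. Statements about an empty block are void.

By the kernel inclusions and the optimality condition, a feasible $X$ is optimal exactly when it vanishes outside $X_B$. Likewise, a feasible $(y,Z)$ is optimal exactly when $Z$ vanishes outside $Z_N$. A strictly complementary solution exists exactly when $|T|=0$.

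Following [9], we set

$$\tilde Z_B(\mu):=\frac{Z_B(\mu)}{\mu},\qquad \tilde X_N(\mu):=\frac{X_N(\mu)}{\mu}.$$

Let $X_U(\mu)$ be the submatrix of $X(\mu)$ with rows in $B$ and columns outside $B$, and let $X_V(\mu)$ be the submatrix with rows and columns outside $B$. Define $Z_U(\mu)$ and $Z_V(\mu)$ from $Z(\mu)$ in the same way, with $N$ in place of $B$. The auxiliary matrices of [9] are

$$F_B(\mu):=X_U(\mu)X_V(\mu)^{-1}X_U(\mu)^T\succeq0,\qquad F_N(\mu):=Z_U(\mu)Z_V(\mu)^{-1}Z_U(\mu)^T\succeq0 .$$

By (1) we have $Z(\mu)/\mu=X(\mu)^{-1}$ and $X(\mu)/\mu=Z(\mu)^{-1}$. The Schur complement formula for a diagonal block of an inverse thus gives, as in [9],

$$X_B(\mu)-F_B(\mu)=\tilde Z_B(\mu)^{-1},\qquad Z_N(\mu)-F_N(\mu)=\tilde X_N(\mu)^{-1}. \tag{2}$$

We shall also use the elementary inequality

$$P\bullet M\ \ge\ \lambda_{\min}(P)\operatorname{trace}M\qquad(P\succ0,\ M\succeq0). \tag{3}$$

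The next lemma is the usual consequence of primal–dual orthogonality.

**Lemma 2.1** *For all $\hat X\in\mathcal P^*$, $(\hat y,\hat Z)\in\mathcal D^*$ and $\mu>0$,*

$$\hat X_B\bullet\tilde Z_B(\mu)+\hat Z_N\bullet\tilde X_N(\mu)=n. \tag{4}$$

*Moreover, $X(\mu)$, $y(\mu)$, $Z(\mu)$, $\tilde Z_B(\mu)$ and $\tilde X_N(\mu)$ are bounded for $0<\mu\le1$.*

**Proof:** Let $\hat X$ and $(\hat y,\hat Z)$ be feasible. The matrix $Z(\mu)-\hat Z$ is a linear combination of the $A^i$, and each $A^i$ is orthogonal to $X(\mu)-\hat X$. Expanding $(X(\mu)-\hat X)\bullet(Z(\mu)-\hat Z)=0$ gives

$$\hat X\bullet Z(\mu)+\hat Z\bullet X(\mu)=n\mu+\hat X\bullet\hat Z .$$

For an optimal pair, division by $\mu$ yields (4). For the pair $(X^0,Z^0)$, inequality (3) shows that $X(\mu)$ and $Z(\mu)$ are bounded. Then $y(\mu)$ is bounded by Assumption 1.1. Finally, (4) for the pair $(\bar X,\bar Z)$, together with (3), bounds $\tilde Z_B(\mu)$ and $\tilde X_N(\mu)$. $\square$

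## 3 Convergence along the central path

In this section we show that the bounded quantities of Lemma 2.1 cannot oscillate.

The first lemma is a weak form of Bézout's theorem, and its statement is classical. Wooley [17] gave a longer elementary proof with the sharp bound (see also [1]). We need only finiteness, which follows from two familiar devices. One is the midpoint identity used to prove Wang's theorem on quadratic maps with invertible Jacobian (see [2]). The other is counting by linearly independent polynomials, as in [14].

**Lemma 3.1** *Let the components of $\Phi:\mathbb R^d\to\mathbb R^d$ be polynomials of degree at most two. Then only finitely many points $p$ satisfy $\Phi(p)=0$ and $\det\Phi'(p)\ne0$.*

**Proof:** To each such point $p$ we attach the polynomial

$$h_p(w):=\det\Phi'\Big(\frac{p+w}{2}\Big).$$

The entries of $\Phi'$ are affine, so $h_p$ has degree at most $d$. Clearly $h_p(p)\neq0$. If $q\ne p$ is another zero of $\Phi$, then, because $\Phi$ is quadratic,

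$$0=\Phi(q)-\Phi(p)=\Phi'\Big(\frac{p+q}{2}\Big)(q-p),$$

and hence $h_p(q)=0$. The polynomials $h_p$ are therefore linearly independent. They lie in the finite-dimensional space of polynomials of degree at most $d$ in $d$ variables, so there are finitely many of them. $\square$

To apply the lemma we write (1) with one more unknown than equations. Let $w=(\mu,X,y)$, where $X$ ranges over *all* real $n\times n$ matrices, and put $Z[y]:=C-\sum_iy_iA^i$. Define

$$\Psi(w):=\big(A^1\bullet X-b_1,\ \dots,\ A^m\bullet X-b_m,\ \ XZ[y]-\mu I\big).$$

This is a map of degree at most two from $\mathbb R^d$ to $\mathbb R^{d-1}$, where $d=1+n^2+m$. It vanishes along the curve $w(\mu):=(\mu,X(\mu),y(\mu))$. The following lemma is standard (cf. [10, Theorem 3.3]), and we include its proof.

**Lemma 3.2** *The curve $w(\mu)$ is real analytic for $\mu>0$, and the kernel of $\Psi'(w(\mu))$ is the line spanned by $w'(\mu)$.*

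**Proof:** Fix $\mu>0$ and write $X=X(\mu)$, $Z=Z(\mu)$. Suppose that $(0,\Delta X,\Delta y)$ is in the kernel, and let $\Delta Z:=-\sum_i\Delta y_iA^i\in S^n$. Then $A^i\bullet\Delta X=0$ for all $i$, and $\Delta X\,Z+X\,\Delta Z=0$. The latter equation says that $\mu\,\Delta X=-X\,\Delta Z\,X$. Hence

$$0=-\mu\,\Delta X\bullet\Delta Z=\operatorname{trace}\big((X^{1/2}\Delta Z\,X^{1/2})^2\big).$$

Thus $\Delta Z=0$, so that $\Delta X=0$ and, by Assumption 1.1, $\Delta y=0$.

The square Jacobian of $\Psi$ with respect to $(X,y)$ is therefore nonsingular. By the analytic implicit function theorem, $\Psi=0$ has an analytic local solution through $w(\mu)$, parametrized by $\mu$. Along it $Z[y]$ stays positive definite, so $X=\mu Z[y]^{-1}$ is symmetric and positive definite. By uniqueness in (1), this solution is the central path. Finally, the kernel has dimension one, and differentiating $\Psi(w(\mu))=0$ shows that it contains $w'(\mu)\neq0$. $\square$

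**Theorem 3.1** *Let $\ell$ be an affine function on $\mathbb R^d$ and let $k\in\{0,1\}$. If $f(\mu):=\ell(w(\mu))/\mu^k$ is bounded for $0<\mu\le1$, then it converges as $\mu\downarrow0$.*

**Proof:** Suppose that $\liminf_{\mu\downarrow0}f(\mu)<\limsup_{\mu\downarrow0}f(\mu)$. Then $f$ is analytic and nonconstant on $(0,\infty)$, so $f'$ has at most countably many zeros. Choose a number $c$ strictly between the lower and upper limits that is not the value of $f$ at any of these zeros. By the intermediate value theorem, infinitely many $\mu>0$ satisfy

$$f(\mu)=c,\qquad f'(\mu)\ne0. \tag{5}$$

Now complete $\Psi$ to a square system $\Phi:=(\Psi,g)$ with the affine function $g(w):=\ell(w)-c\mu^k$. Along the path we have $g(w(\mu))=\mu^k(f(\mu)-c)$. At each $\mu$ satisfying (5), it follows that

$$\Phi(w(\mu))=0,\qquad g'(w(\mu))\,w'(\mu)=\mu^kf'(\mu)\ne0 .$$

Since $w'(\mu)$ spans the kernel of $\Psi'(w(\mu))$, the matrix $\Phi'(w(\mu))$ is nonsingular. The points $w(\mu)$ have distinct first coordinates, so we have found infinitely many nonsingular zeros of $\Phi$. This contradicts Lemma 3.1. $\square$

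## 4 The limit point as an analytic center

We first collect the limits. The next lemma and its corollary contain Theorems 2.1 and 3.1, the limit formulas (46), and Corollary 4.1 of [9].

**Lemma 4.1** *As $\mu\downarrow0$, the quantities $X(\mu)$, $y(\mu)$, $Z(\mu)$, $\tilde Z_B(\mu)$, $\tilde X_N(\mu)$, $F_B(\mu)$ and $F_N(\mu)$ converge. Denote their limits by a star. Then $(X^*,y^*,Z^*)$ is a maximally complementary optimal solution, $F_B^*\succeq0$, $F_N^*\succeq0$, and*

$$X_B^*-F_B^*=(\tilde Z_B^*)^{-1}\succ0,\qquad Z_N^*-F_N^*=(\tilde X_N^*)^{-1}\succ0. \tag{6}$$

**Proof:** Every entry of the first five quantities has the form required in Theorem 3.1 and is bounded by Lemma 2.1. So these five converge. The limit $(X^*,y^*,Z^*)$ is feasible with $X^*Z^*=0$, hence optimal.

By (2), $\tilde Z_B(\mu)^{-1}\preceq X_B(\mu)$, so these inverses stay bounded and $\tilde Z_B^*\succ0$. In the same way $\tilde X_N^*\succ0$. Letting $\mu\downarrow0$ in (2) now shows that $F_B(\mu)$ and $F_N(\mu)$ converge to positive semidefinite matrices satisfying (6). In particular $X_B^*\succ0$ and $Z_N^*\succ0$, which is maximal complementarity. $\square$

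Thus $X^*$ and $Z^*$ have the same ranges as $\bar X$ and $\bar Z$, and our partition is the one that [9] defines from the limit point. Passing to the limit in (4) gives the identity from which the rest follows:

$$\hat X_B\bullet\tilde Z_B^*+\hat Z_N\bullet\tilde X_N^*=n\qquad\text{for all }\hat X\in\mathcal P^*,\ (\hat y,\hat Z)\in\mathcal D^*. \tag{7}$$

**Corollary 4.1** *We have*

$$F_B^*\bullet\tilde Z_B^*+F_N^*\bullet\tilde X_N^*=|T|. \tag{8}$$

*Consequently, the following are equivalent:*

*(i) a strictly complementary solution exists;*

*(ii) $F_B^*=0$ and $F_N^*=0$;*

*(iii) $\tilde Z_B^*=(X_B^*)^{-1}$ and $\tilde X_N^*=(Z_N^*)^{-1}$.*

**Proof:** By (6), $(X_B^*-F_B^*)\bullet\tilde Z_B^*=|B|$ and $(Z_N^*-F_N^*)\bullet\tilde X_N^*=|N|$. Subtracting these from (7), taken at $(X^*,Z^*)$, gives (8). By (3), the left side of (8) vanishes exactly when (ii) holds, so (i) and (ii) are equivalent. The equivalence of (ii) and (iii) is immediate from (6). $\square$

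By the description of the optimal sets in Section 2, the subsets considered in [9] are

$$\mathcal P_{F^*}=\{X\in\mathcal P^*\ :\ X_B\succeq F_B^*\},\qquad \mathcal D_{F^*}=\{(y,Z)\in\mathcal D^*\ :\ Z_N\succeq F_N^*\}.$$

Their *analytic centers* are the maximizers of $\det(X_B-F_B^*)$ over $\mathcal P_{F^*}$ and of $\det(Z_N-F_N^*)$ over $\mathcal D_{F^*}$. The proof below also shows that these maximizers exist and are unique. It adapts the mean inequality argument that is familiar from LO and from strictly complementary SDO (see [15, 10]).

**Theorem 4.1 (Halická, de Klerk and Roos [9])** *Under Assumptions 1.1 and 1.2, the central path converges as $\mu\downarrow0$, and its limit $(X^*,y^*,Z^*)$ satisfies:*

*(i) $X^*$ is the analytic center of $\mathcal P_{F^*}$;*

*(ii) $(y^*,Z^*)$ is the analytic center of $\mathcal D_{F^*}$.*

*If a strictly complementary solution exists, then $\mathcal P_{F^*}=\mathcal P^*$ and $\mathcal D_{F^*}=\mathcal D^*$.*

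**Proof:** Convergence and the inclusion $X^*\in\mathcal P_{F^*}$ are given by Lemma 4.1. Let $\hat X\in\mathcal P_{F^*}$. Comparing (7) for the pairs $(\hat X,Z^*)$ and $(X^*,Z^*)$ gives $(\hat X_B-X_B^*)\bullet\tilde Z_B^*=0$. With $R:=(\tilde Z_B^*)^{1/2}$, it follows from (6) that

$$W:=R(\hat X_B-F_B^*)R=I+R(\hat X_B-X_B^*)R$$

is positive semidefinite with trace $|B|$. The arithmetic–geometric mean inequality for the eigenvalues of $W$ yields

$$\frac{\det(\hat X_B-F_B^*)}{\det(X_B^*-F_B^*)}=\det W\le1 .$$

Equality holds only if $W=I$, that is, only if $\hat X=X^*$. This proves (i).

For (ii), let $(\hat y,\hat Z)\in\mathcal D_{F^*}$. Now (7) gives $(\hat Z_N-Z_N^*)\bullet\tilde X_N^*=0$, and the same argument applies to $R(\hat Z_N-F_N^*)R$ with $R:=(\tilde X_N^*)^{1/2}$. Equality forces $\hat Z=Z^*$, and then $\hat y=y^*$ by Assumption 1.1.

The last assertion follows from Corollary 4.1. $\square$

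## 5 Example

We illustrate (6) and (8) with Example 1 of [9]. The dual problem is to maximize $-y_3$ subject to

$$Z=\begin{bmatrix}y_3&y_2&0&0\\y_2&y_1&0&0\\0&0&1-y_1&0\\0&0&0&y_2\end{bmatrix}\succeq0 .$$

Here $B=\{1\}$, $N=\{2,3\}$, $T=\{4\}$, and the path is given by $y(\mu)=\big(\tfrac35,\sqrt{3\mu/10},\tfrac32\mu\big)$ and $X(\mu)=\mu Z(\mu)^{-1}$. One finds $X_B^*=1$, $\tilde Z_B^*=\tfrac32$ and $\tilde X_N^*=\tfrac52I$. Formula (6) then gives $F_B^*=\tfrac13$ and $F_N^*=\operatorname{diag}(\tfrac15,0)$, and (8) reads $\tfrac12+\tfrac12=1$.

On $\mathcal D_{F^*}$ we have $\det(Z_N-F_N^*)=(y_1-\tfrac15)(1-y_1)$, which is largest at $y_1^*=\tfrac35$. The analytic center of $\mathcal D^*$ has $y_1=\tfrac12$.

## 6 Concluding remarks

The theorem of [9] has been reduced to two facts: a square quadratic system has finitely many nonsingular zeros, and the limits of the rescaled blocks satisfy the linear identity (7). We close with three remarks.

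- Bézout-type counts have been applied to the central path of LO before, to bound its degree and total curvature [4, 5]. Section 3 uses a count of the same kind. Since only nonsingular zeros are counted, the other solutions of $\Psi=0$ play no role, and no genericity assumption is needed.

- Identity (8) replaces the spectral analysis in [9, Lemma 3.1]. It shows that the two shifts, weighted by $\tilde Z_B^*$ and $\tilde X_N^*$, add up to exactly $n-\operatorname{rank}X^*-\operatorname{rank}Z^*$.

- The proof gives no rate of convergence; for rates, obtained by semialgebraic methods, see [3]. As in [9], the matrices $F_B^*$ and $F_N^*$ are defined through the path and not directly from the problem data.
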